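\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\At}{\mathit{At}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\HB}{\tup{\cH,\cB}}
\newcommand{\HBO}{\tup{\cH,\cB,\cO}}
\newcommand{\CHB}{\mathcal{C}_{\HB}}
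\newcommand{\sub}{\mathrm{sub}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\down}{{\downarrow}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\PiP}[1]{\Pi^P_{#1}}

\title{Head-Body Relativized Equivalence of Propositional\\
Answer-Set Programs under Projection:\\
A Fixpoint Characterization and EXPTIME-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two logic programs are $\HB$-equivalent if they have the same answer sets
in the presence of every context program with head atoms from $\cH$ and
body atoms from $\cB$. Woltran characterized this notion, which covers
strong and uniform equivalence, and left open its extension to answer sets
that are compared only on an output alphabet $\cO$. We solve this problem
for finite propositional disjunctive programs and arbitrary $\cH$, $\cB$,
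and $\cO$. Over a finite universe, every program determines a family of
closure operators, and two programs are equivalent iff the canonical bases
of these operators coincide. Woltran's theorem follows, as do the known
characterizations of relativized strong and uniform equivalence with
projection. Those three problems lie within the fourth level of the
polynomial hierarchy. We show that the general problem is $\EXP$-complete,
even if the compared programs are normal, and even if they are positive.
The cause is the atoms that a context may derive but not read, and that are
not output: with logarithmically many of them, the problem is
$\PiP{4}$-complete. For fixed, efficiently presented alphabets over an
infinite universe, we obtain a dichotomy between $\EXP$-completeness and
membership in $\PiP{4}$.
\end{abstract}

\section{Introduction}

Under the answer-set semantics, programs with the same answer sets need not
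be interchangeable inside a larger program. \citet{LPV01} therefore called
$P$ and $Q$ strongly equivalent if $P\cup R$ and $Q\cup R$ have the same
answer sets for every context program $R$. Admitting only sets of facts as
contexts gives uniform equivalence \citep{EF03}, and admitting only
contexts over a given alphabet gives the relativized versions of both
notions \citep{EFW07}. These notions have been refined in two ways:
(i)~by using separate alphabets for the heads and the bodies of the
context; and (ii)~by comparing answer sets only on designated output atoms.

Refinement~(i) is due to \citet{W08}. His main theorem says that two
programs are equivalent for all contexts with heads over $\cH$ and bodies
over $\cB$ iff they have the same $\HB$-models. These are pairs of
interpretations that generalize SE-models \citep{T03} and UE-models
\citep{EF03}, and the decision problem is $\PiP{2}$-complete. \citet{TW09}
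extended the complexity analysis to cofinite alphabets, and \citet{F11}
gave characterizations for infinite and first-order theories. In these
works answer sets are compared in full.

Refinement~(ii), called projection, is needed when programs use auxiliary
atoms. \citet{ETW05} characterized relativized strong equivalence with
projection by minimal certificates and proved it $\PiP{4}$-complete.
\citet{OTW07,OSTW21} characterized relativized uniform equivalence with
projection by different structures and proved it $\PiP{3}$-complete.
Further work on projection concerns the elimination of connectives
\citep{PT09}, non-ground programs \citep{GT19}, and forgetting
\citep{ACF19,SW24}. In these works contexts have a single alphabet.

In his conclusion, \citet{W08} proposes to combine the two refinements and
suggests that this may unify the two characterizations under projection. To
our knowledge, the combination has remained open. We refer to it as
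$\HBO$-equivalence:
\begin{quote}
Do $P\cup R$ and $Q\cup R$ have the same answer sets, projected to $\cO$,
for every disjunctive program $R$ whose heads are over $\cH$ and whose
bodies are over $\cB$?
\end{quote}
The combination admits a kind of atom that occurs neither in Woltran's
setting nor in that of \citet{ETW05}. An atom in
$\cH\setminus(\cB\cup\cO)$ can be derived by the context, but neither the
context nor the user can inspect it. We call such atoms \emph{write-only}.
They arise, for instance, when a program is run on a disjunctive database
and only its output is reported. In their presence, it is no longer enough
to match each model of $P$ with one model of $Q$. Exponentially many models
of $Q$ may be needed, each depending on earlier ones.

Our results, all for finite propositional programs, are as follows.
\begin{itemize}
\item Over a finite universe, we assign to each program a canonical object,
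its \emph{$\HBO$-basis}, such that two programs are equivalent iff their
bases are equal (Theorem~\ref{thm:main}). There is no restriction on the
three alphabets. Woltran's theorem is the case without projection, and both
known characterizations under projection follow as well
(Section~\ref{sec:special}).
\item Atoms that occur in neither program can affect equivalence. We
determine exactly how, which extends the characterization to infinite
universes (Theorem~\ref{thm:spare}).
\item Deciding $\HBO$-equivalence is $\EXP$-complete, even if the compared
programs are both normal or both positive. It is $\PiP{4}$-complete if they
contain only logarithmically many write-only atoms
(Theorem~\ref{thm:complexity}). For fixed, efficiently presented alphabets,
a simple criterion separates $\EXP$-complete cases from cases in $\PiP{4}$
(Theorem~\ref{thm:dichotomy}).
\end{itemize}

Thus the common view that Woltran asked for exists, but it needs a new kind
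of characterization. Unless $\PSPACE=\EXP$, it cannot be given by pairs of
interpretations that are recognizable in polynomial space, and equivalence
cannot be translated in polynomial time into quantified Boolean formulas.

\section{Background}

Let $\cU$ be a universe of atoms, finite unless stated otherwise. Its
subsets serve both as interpretations and as alphabets. We write $Y|_\cA$
for $Y\cap\cA$ and apply this notation elementwise to sets of
interpretations. The symbol $\subset$ denotes proper inclusion.

A \emph{program} is a finite set of rules
\[
a_1\vee\dots\vee a_l\la a_{l+1},\dots,a_m,\naf a_{m+1},\dots,\naf a_n
\qquad(0\le l\le m\le n,\ n>0)
\]
over $\cU$. The atoms $a_1,\dots,a_l$ form the \emph{head} of the rule, and
the other atoms form its \emph{body}. A rule is a \emph{constraint} if
$l=0$, \emph{normal} if $l\le1$, \emph{positive} if $m=n$, a
\emph{disjunctive fact} if $l=n$, and a \emph{fact} if $l=n=1$. A program
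is normal (positive) if all its rules are. We identify facts with atoms,
and $\At(P)$ is the set of atoms occurring in $P$.

Satisfaction, $Y\models P$, is classical. The \emph{reduct} $P^Y$ is
obtained by deleting the rules that contain $\naf a$ for some $a\in Y$, and
then deleting the remaining negative literals. (If this produces an empty
rule, the reduct has no model.) We have $Y\models P$ iff $Y\models P^Y$. An
\emph{answer set} of $P$ is an interpretation $Y$ that is a minimal model
of $P^Y$ \citep{GL91}, and $\AS(P)$ is the set of answer sets. Answer sets
are subsets of $\At(P)$, so they do not depend on the universe. Adding
constraints to a program removes the answer sets that violate them and has
no other effect. For a model $Y$ of $P$ we put
\[
\sub_P(Y)=\{X\subset Y\mid X\models P^Y\}.
\]

The following concepts are from \citet{W08}. For alphabets $\cH$ and $\cB$,
the class $\CHB$ consists of the programs whose head atoms lie in $\cH$ and
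whose body atoms lie in $\cB$. Interpretations are preordered by
\[
X\preceq Z\quad\text{iff}\quad
X|_\cH\subseteq Z|_\cH\ \text{ and }\ Z|_\cB\subseteq X|_\cB .
\]
Thus $X\preceq Z\preceq X$ iff $X$ and $Z$ agree on $\cH\cup\cB$. A model
$Y$ of $P$ is \emph{$\cH$-total} if no $X\in\sub_P(Y)$ has
$X|_\cH=Y|_\cH$. The \emph{$\HB$-models} of $P$ are the pairs $(Y,Y)$ and
$(X|_{\cH\cup\cB},Y)$, where $Y$ is an $\cH$-total model of $P$ and $X$ is
$\preceq$-maximal in $\sub_P(Y)$. Theorem~1 of \citet{W08} states that
$\AS(P\cup R)=\AS(Q\cup R)$ for all $R\in\CHB$ iff $P$ and $Q$ have the
same $\HB$-models.

\section{The Framework with Projection}

\begin{definition}
Let $\pi=\HBO$ be a triple of alphabets. A program $P$ is
\emph{$\pi$-contained} in a program $Q$, written $P\subseteq_\pi Q$, if
\[
\AS(P\cup R)|_\cO\subseteq\AS(Q\cup R)|_\cO\qquad\text{for all }R\in\CHB .
\]
The programs are \emph{$\pi$-equivalent}, written $P\equiv_\pi Q$, if
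$P\subseteq_\pi Q$ and $Q\subseteq_\pi P$.
\end{definition}

The case $\cO=\cU$ is $\HB$-equivalence, and the case $\cH=\cB$ is
relativized strong equivalence with projection. Contexts always range over
all of $\CHB$, also when we restrict the syntax of $P$ and $Q$.

A context can use constraints to test any atom of $\cB$, so these atoms are
as observable as the output. This suggests the following terminology.

\begin{definition}
The atoms in $\cV=\cB\cup\cO$ are \emph{visible}, those in
$\cW=\cH\setminus\cV$ are \emph{write-only}, and all other atoms are
\emph{local}. The \emph{view} of an interpretation $Y$ is $Y|_\cV$.
\end{definition}

Without projection, contexts made of rules $a\la$ and $a\la b$ suffice, and
atoms outside $\At(P\cup Q)$ can be ignored \citep{W08}. Both properties
now fail.

\begin{example}\label{ex:facts}
Let $\cH=\{a,b\}$, $\cB=\emptyset$, $\cO=\{g\}$, and
\[
P=\{g\la a;\ b\la a\},\qquad Q=\{g\la a\}.
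\]
Given facts $F\subseteq\cH$, each program has one answer set, and it
contains $g$ iff $a\in F$. For $R=\{a\vee b\la\}$, however,
$\AS(P\cup R)=\{\{b\}\}$ and $\AS(Q\cup R)=\{\{a,g\},\{b\}\}$.
\hfill$\diamond$
\end{example}

\begin{example}\label{ex:run}
Let $\cU=\cH=\{a,b\}$, $\cB=\cO=\emptyset$, and
\[
P=\{a\la\},\qquad Q=\{b\la\}.
\]
Every set of disjunctive facts has an answer set, so $P\equiv_\pi Q$. Now
add a new atom $z$ to $\cU$, $\cH$, and $\cO$. For $R=\{a\vee z\la\}$ we
get $\AS(P\cup R)=\{\{a\}\}$ and $\AS(Q\cup R)=\{\{a,b\},\{b,z\}\}$, so the
equivalence is lost.
\hfill$\diamond$
\end{example}

\section{Characterizations for $\HBO$-Equivalence}

Fix $\pi=\HBO$. We first describe a context by the set of interpretations
that it excludes. This leads to a criterion for containment, which involves
both programs, and then to a characterization assigned to single programs.

An \emph{ideal} is a possibly empty set $I\subseteq2^\cU$ such that
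$X\preceq Z\in I$ implies $X\in I$. For $S\subseteq2^\cU$, let
$\down S=\{X\mid X\preceq Z\text{ for some }Z\in S\}$. For a model $Y$ of
$P$, put
\[
N_P(Y)=\down\sub_P(Y).
\]
If $X\subset Y$, then $Y\preceq X$ iff $X|_\cH=Y|_\cH$. Hence $Y$ is
$\cH$-total iff $Y\notin N_P(Y)$.

\begin{definition}
Let $V\subseteq\cV$. An ideal $I$ is \emph{$(P,V)$-closed} if, for every
model $Y$ of $P$ with view $V$,
\[
N_P(Y)\subseteq I\quad\text{implies}\quad Y\in I .
\]
The least $(P,V)$-closed ideal containing $I$ is denoted by $\cl_P^V(I)$.
\end{definition}

This least ideal exists because $2^\cU$ is closed and intersections of
closed ideals are closed.

\begin{lemma}\label{lem:context}
Let $R\in\CHB$ and $V\subseteq\cV$. Then
$I=\{X\subseteq\cU\mid X\not\models R^V\}$ is an ideal. For every program
$P$, the program $P\cup R$ has an answer set with view $V$ iff $I$ is not
$(P,V)$-closed.
\end{lemma}

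\begin{proof}
The first claim is Lemma~2 of \citet{W08}. Indeed, let $Z$ violate a rule
of $R^V$ and let $X\preceq Z$. The body of the rule is contained in
$Z|_\cB\subseteq X$. Its head lies in $\cH$ and is disjoint from
$Z\supseteq X|_\cH$. So $X$ violates the rule too.

If $Y$ has view $V$, then $R^Y=R^V$, since $\cB\subseteq\cV$. Hence
$Y\in\AS(P\cup R)$ iff $Y\models P$, $Y\notin I$, and
$\sub_P(Y)\subseteq I$. As $I$ is an ideal, the last condition is
equivalent to $N_P(Y)\subseteq I$.
\end{proof}

Conversely, every proper ideal can be tested by a context. Like the
counterexamples of \citet{ETW05}, this context may be of exponential size.

\begin{lemma}\label{lem:ideal}
For every ideal $I\ne2^\cU$ and every $V\subseteq\cV$, there is an
$R\in\CHB$ such that, for all programs $P$, we have
$V|_\cO\in\AS(P\cup R)|_\cO$ iff $I$ is not $(P,V)$-closed.
\end{lemma}

\begin{proof}
For $Z\in I$, let $r_Z$ be the positive rule with head $\cH\setminus Z$ and
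body $Z|_\cB$. Head and body are not both empty, since otherwise
$X\preceq Z$ for all $X$, and $I=2^\cU$. An interpretation $X$ violates
$r_Z$ iff $X\preceq Z$. So $I$ is exactly the set of interpretations that
violate $R_I=\{r_Z\mid Z\in I\}$. Let
\[
R=R_I\cup\{\la\naf b\mid b\in V|_\cB\}\cup\{\la b\mid b\in\cB\setminus V\}.
\]
The answer sets of $P\cup R$ are those of $P\cup R_I$ that agree with $V$
on $\cB$. Thus $V|_\cO\in\AS(P\cup R)|_\cO$ iff $P\cup R_I$ has an answer
set with view $V$. Now apply Lemma~\ref{lem:context} to $R_I$.
\end{proof}

\subsection{Derivations for Containment Problems}

\begin{definition}\label{def:der}
Let $Y$ be a model of $P$, and let $Y_1,\dots,Y_k$ ($k\ge0$) be models of
$Q$ that have the same view as $Y$. Put
\[
I_0=N_P(Y),\qquad I_i=I_{i-1}\cup\down\{Y_i\}\quad(1\le i\le k).
\]
The sequence $Y_1,\dots,Y_k$ is a \emph{$Q$-derivation} of $Y$ if
\begin{itemize}
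\item[(i)] $\sub_Q(Y_i)\subseteq I_{i-1}$ for $1\le i\le k$; and
\item[(ii)] $Y\in I_k$.
\end{itemize}
It is \emph{reduced} if $Y_i\notin I_{i-1}$ and $Y\notin I_{i-1}$ for
$1\le i\le k$.
\end{definition}

The empty sequence is a derivation of $Y$ iff $Y$ is not $\cH$-total for
$P$. Every derivation has a subsequence that is a reduced derivation: omit
the members that do not enlarge the ideal, and stop as soon as $Y$ is
reached. The members of a reduced derivation are $\cH$-total for $Q$,
because $N_Q(Y_i)\subseteq I_{i-1}$ and $Y_i\notin I_{i-1}$. No two of them
agree on $\cH\cup\cB$. Since they share their view, they differ pairwise on
$\cW$, so the length of a reduced derivation satisfies
\begin{equation}\label{eq:length}
k\le2^{|\cW|}.
\end{equation}

\begin{lemma}\label{lem:contain}
For programs $P$ and $Q$, the following statements are equivalent:
\begin{itemize}
\item[(1)] $P\subseteq_\pi Q$;
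\item[(2)] for each $V\subseteq\cV$, every $(Q,V)$-closed ideal is
$(P,V)$-closed;
\item[(3)] every model $Y$ of $P$ lies in $\cl_Q^V(N_P(Y))$, where $V$ is
the view of $Y$;
\item[(4)] every model of $P$ has a $Q$-derivation.
\end{itemize}
\end{lemma}

\begin{proof}
(1) implies (2): An ideal that is $(Q,V)$-closed but not $(P,V)$-closed
differs from $2^\cU$. Lemma~\ref{lem:ideal} then gives a context $R$ with
$V|_\cO\in\AS(P\cup R)|_\cO\setminus\AS(Q\cup R)|_\cO$.

(2) implies (1): Let $R\in\CHB$ and let $Y\in\AS(P\cup R)$ have view $V$.
The ideal of Lemma~\ref{lem:context} is not $(P,V)$-closed, and hence not
$(Q,V)$-closed. So $Q\cup R$ has an answer set with view $V$, and this
answer set agrees with $Y$ on $\cO$.

(2) implies (3): The ideal $\cl_Q^V(N_P(Y))$ is $(P,V)$-closed and contains
$N_P(Y)$, so it contains $Y$.

(3) implies (2): Let $I$ be $(Q,V)$-closed, and let $Y$ be a model of $P$
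with view $V$ and $N_P(Y)\subseteq I$. Then
$Y\in\cl_Q^V(N_P(Y))\subseteq I$.

(3) is equivalent to (4): For a sequence with Property~(i), induction gives
$I_i\subseteq\cl_Q^V(N_P(Y))$ for all $i$. If its last ideal $I_k$ is not
$(Q,V)$-closed, the sequence can be extended by a model outside $I_k$ so
that (i) still holds. As $\cU$ is finite, some such sequence has
$I_k=\cl_Q^V(N_P(Y))$.
\end{proof}

\begin{example}\label{ex:der}
Consider Example~\ref{ex:run} over $\cU=\{a,b\}$, where $\preceq$ is set
inclusion. The model $\{a\}$ of $P$ has $N_P(\{a\})=\emptyset$. For the two
models of $Q$ we have $\sub_Q(\{b\})=\emptyset$ and
$\sub_Q(\{a,b\})=\{\{b\}\}$. So $\{b\},\{a,b\}$ is a $Q$-derivation of
$\{a\}$, and neither model is a derivation on its own. Indeed, $\{a\}$ is
the answer set of $P$ both in the empty context and in the context
$\{a\la\}$, while $Q$ responds with $\{b\}$ to the first and with $\{a,b\}$
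to the second.
\hfill$\diamond$
\end{example}

\subsection{Introducing $\HBO$-Bases}

By Lemma~\ref{lem:contain}, the closed ideals characterize equivalence, but
there can be doubly exponentially many of them. We obtain a smaller
canonical description from the implicational basis of \citet{GD86}, applied
to the lattice of ideals. This amounts to a basis relative to background
implications \citep{S96}. Lemma~\ref{lem:critical} adapts standard facts
about such bases \citep[see][]{Wi17}, and we include its proof for
completeness.

\begin{definition}\label{def:basis}
By induction on its size, an ideal $K$ is called \emph{$(P,V)$-critical} if
it is not $(P,V)$-closed and $\cl_P^V(K')\subseteq K$ for every
$(P,V)$-critical $K'\subset K$. The \emph{$\HBO$-basis} of $P$ is
\[
\sigma_\pi(P)=\{(V,K,\cl_P^V(K))\mid
V\subseteq\cV,\ K\text{ is $(P,V)$-critical}\}.
\]
\end{definition}

Membership of $X$ in an ideal depends only on $X|_{\cH\cup\cB}$, so the
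basis can be written down without mentioning local atoms.

\begin{lemma}\label{lem:critical}
Fix $P$ and $V$, and omit them from the notation.
\begin{itemize}
\item[(a)] An ideal $I$ is closed iff $\cl(K)\subseteq I$ for every
critical $K\subseteq I$.
\item[(b)] There are at most as many critical ideals as $\cH$-total models
of $P$ with view $V$.
\item[(c)] The critical ideals and their closures can be computed in time
polynomial in $2^{|\cU|}$ and the size of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof, a model means a model of $P$ with view $V$.

(a) A closed ideal clearly satisfies the condition. If $I$ satisfies it and
is not closed, then $I$ is critical. Taking $K=I$ gives
$\cl(I)\subseteq I$, a contradiction.

(b) For each critical $K$, choose a model $Y_K$ with
$N_P(Y_K)\subseteq K$ and $Y_K\notin K$. Then $Y_K$ is $\cH$-total and lies
in $\cl(K)$. Suppose that $Y_K=Y_{K'}=Y$ for distinct $K$ and $K'$. If
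$K\subset K'$, then $Y\in\cl(K)\subseteq K'$, which is false. By symmetry,
$K$ and $K'$ are incomparable. Every critical ideal contained in
$K\cap K'$ is then a proper subset of both, so its closure lies in
$K\cap K'$. By~(a), $K\cap K'$ is closed. But it contains $N_P(Y)$ and not
$Y$, a contradiction.

(c) Let $\cK$ be a set of critical ideals, initially empty. Say that an
ideal $I$ \emph{respects} $\cK$ if $\cl(K)\subseteq I$ for all $K\in\cK$
with $K\subseteq I$. Call $I$ a \emph{candidate} if it respects $\cK$ and
is not closed. A critical ideal is a candidate iff it is not in $\cK$.
Hence a minimal candidate $I$ is critical: each critical $K\subset I$ lies
in $\cK$, and so $\cl(K)\subseteq I$.

For each model $Y$, let $J_Y$ be the least ideal that contains $N_P(Y)$ and
respects $\cK$. Every candidate $I$ contains a candidate of the form $J_Y$,
as one sees by choosing $Y$ with $N_P(Y)\subseteq I$ and $Y\notin I$. So if
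no $J_Y$ is a candidate, then $\cK$ contains all critical ideals.
Otherwise, a candidate $J_Y$ of least size is a new critical ideal, and we
add it to $\cK$. By~(b), this happens at most $2^{|\cU|}$ times. Each
closure and each $J_Y$ is computed by forward chaining with at most
$2^{|\cU|}$ implications between subsets of $2^\cU$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $P$ and $Q$ be programs over a finite universe $\cU$, and let
$\pi=\HBO$ be any triple of alphabets. Then
\[
P\equiv_\pi Q\quad\text{iff}\quad\sigma_\pi(P)=\sigma_\pi(Q).
\]
The basis $\sigma_\pi(P)$ has at most as many elements as $P$ has
$\cH$-total models, and it can be computed in time polynomial in
$2^{|\cU|}$ and the size of $P$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:contain}, $P\equiv_\pi Q$ iff, for each $V$, the
$(P,V)$-closed and the $(Q,V)$-closed ideals are the same. The closed
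ideals determine the closure operators, and hence the basis. The basis
determines the closed ideals by Lemma~\ref{lem:critical}(a). The remaining
claims follow from Parts~(b) and~(c) of that lemma by summing over all
views.
\end{proof}

\begin{example}
For both programs of Example~\ref{ex:der}, the closure of the empty ideal
is $2^\cU$. So the empty ideal is critical, no other ideal is, and both
bases equal $\{(\emptyset,\emptyset,2^\cU)\}$.
\hfill$\diamond$
\end{example}

\subsection{Atoms outside the Compared Programs}

In this subsection $\cU$ may be infinite, while programs and contexts
remain finite. Let $\cU_0$ be a finite set with
$\At(P\cup Q)\subseteq\cU_0\subseteq\cU$. We say \emph{over $\cU_0$} when a
notion is applied to the universe $\cU_0$ and the alphabets intersected
with it.

\begin{definition}
A \emph{spare atom} for $\cU_0$ is an element of
$(\cH\cap\cV)\setminus\cU_0$. A derivation $Y_1,\dots,Y_k$ of $Y$ is
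\emph{bounded} if $Y_i|_\cH\subseteq Y$ for all $i$.
\end{definition}

In Example~\ref{ex:run}, the atom $z$ is spare for $\{a,b\}$, and the
derivation in Example~\ref{ex:der} is not bounded. The next theorem shows
that this is the only way in which further atoms can matter.

\begin{theorem}\label{thm:spare}
Let $\cU$ be any universe, and let $\cU_0\subseteq\cU$ be a finite set
containing $\At(P\cup Q)$.
\begin{itemize}
\item[(a)] If there is no spare atom for $\cU_0$, then $P\subseteq_\pi Q$
iff, over $\cU_0$, every model of $P$ has a $Q$-derivation.
\item[(b)] If there is a spare atom for $\cU_0$, then $P\subseteq_\pi Q$
iff, over $\cU_0$, every model of $P$ has a bounded $Q$-derivation.
\end{itemize}
In particular, $P\equiv_\pi Q$ iff $P$ and $Q$ have the same basis over the
finite universe consisting of $\cU_0$ and, if there is one, a single spare
atom.
\end{theorem}

\begin{proof}
Since contexts are finite, containment holds over $\cU$ iff it holds over
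every finite $\cU'$ with $\cU_0\subseteq\cU'\subseteq\cU$. The models of
$P$ over $\cU'$ are the sets $Y\cup D$, where $Y\subseteq\cU_0$ is a model
of $P$ and $D\subseteq\cU'\setminus\cU_0$. They satisfy
\begin{equation}\label{eq:sub}
\sub_P(Y\cup D)=\{X\cup D'\mid X\in\sub_P(Y),\,D'\subseteq D\}
\cup\{Y\cup D'\mid D'\subset D\}.
\end{equation}
The same holds for $Q$.

\smallskip\noindent
If-direction of (a) and (b): Let $Y\cup D$ be a model of $P$ over $\cU'$
with view $V$, and let $J=\cl_Q^V(N_P(Y\cup D))$. By
Lemma~\ref{lem:contain}, it suffices to show $Y\cup D\in J$. If there is a
$d\in D\setminus\cH$, then $Y\cup D\preceq Y\cup(D\setminus\{d\})\in J$. So
let $D\subseteq\cH$, and let $Y_1,\dots,Y_k$ be the assumed derivation of
$Y$. We claim that
\[
Z\cup D'\in J\qquad\text{for all }Z\in\sub_P(Y)\cup\{Y_1,\dots,Y_k\}
\text{ and }D'\subseteq D .
\]
This suffices, because $Y\preceq Z$ for one of these $Z$, and then
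$Y\cup D\preceq Z\cup D$.

For $Z\in\sub_P(Y)$, the claim follows from~\eqref{eq:sub}. For $Z=Y_i$, we
use induction on $i$ and, for fixed $i$, on $|D'|$. Suppose first that
$D\setminus D'$ contains a visible atom. This atom is spare, so the
derivation is bounded. As $Y_i$ and $Y$ agree on $\cB$, we get
$Y_i\cup D'\preceq Y\cup D'$, and $Y\cup D'\in J$ by~\eqref{eq:sub}.
Otherwise, $Y_i\cup D'$ is a model of $Q$ with view $V$. Each element of
$\sub_Q(Y_i\cup D')$ has the form $Y_i\cup D''$ with $D''\subset D'$, or
the form $X\cup D''$ with $X\in\sub_Q(Y_i)$ and $D''\subseteq D'$. In the
second case, $X\cup D''\preceq Z'\cup D''$ for some
$Z'\in\sub_P(Y)\cup\{Y_1,\dots,Y_{i-1}\}$. In both cases the element lies
in $J$ by induction. Since $J$ is $(Q,V)$-closed, $Y_i\cup D'\in J$.

\smallskip\noindent
Only-if direction: For~(a), apply Lemma~\ref{lem:contain} over $\cU_0$.
For~(b), let $z$ be a spare atom and let $Y\subseteq\cU_0$ be a model of
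$P$. By Lemma~\ref{lem:contain}, $Y\cup\{z\}$ has a $Q$-derivation over
$\cU_0\cup\{z\}$. As $z$ is visible, it has the form
$Y_1\cup\{z\},\dots,Y_k\cup\{z\}$, where the $Y_i\subseteq\cU_0$ are models
of $Q$ with the view of $Y$. Let $I_0,\dots,I_k$ be its ideals, and let
$S_i=\sub_P(Y)\cup\{Y_1,\dots,Y_i\}$. By~\eqref{eq:sub}, $I_i$ is generated
by the sets $Z\cup\{z\}$ with $Z\in S_i$ together with some subsets of $Y$.

Since $z\in\cH$, it follows for $X\subseteq\cU_0$ that
$X\cup\{z\}\in I_i$ implies $X\preceq Z$ for some $Z\in S_i$. Now
$X\cup\{z\}\in I_{i-1}$ for all $X\in\sub_Q(Y_i)$, and
$Y\cup\{z\}\in I_k$. Hence $Y_1,\dots,Y_k$ is a $Q$-derivation of $Y$.
Moreover, $Y_i\in\sub_Q(Y_i\cup\{z\})\subseteq I_{i-1}$. So $Y_i|_\cH$ is
contained in $Y$ or in some $Y_j$ with $j<i$. By induction on $i$, the
derivation is bounded.

\smallskip
For the last statement, (a) and (b) give the same criterion for $\cU$ as
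for the stated finite universe, to which Theorem~\ref{thm:main} applies.
\end{proof}

\section{Special Cases}\label{sec:special}

We now recover the earlier characterizations, all of which arise without
write-only atoms. We then identify a case in which projection has no effect.

\subsection{Equivalence without Write-Only Atoms}

\begin{proposition}\label{prop:flat}
Let $\cU$ be finite and $\cH\subseteq\cB\cup\cO$. Then the $(P,V)$-critical
ideals are the $\subseteq$-minimal members of
\[
\{N_P(Y)\mid Y\text{ is an $\cH$-total model of $P$ with view }V\},
\]
and the closure of a critical ideal $K$ is $K\cup\down\{V\}$.
\end{proposition}

\begin{proof}
Every $Y$ with view $V$ agrees with $V$ on $\cH\cup\cB$, so an ideal
contains $Y$ iff it contains $V$. Hence an ideal $I$ fails to be closed iff
$V\notin I$ and $I$ contains a member of the displayed family. In that case
its closure is $I\cup\down\{V\}$. No member of the family contains $V$, so
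the minimal members are exactly the minimal non-closed ideals, and these
are critical. Any other non-closed ideal properly contains one of them
without containing its closure, and so is not critical.
\end{proof}

\paragraph{No projection.}
If $\cO=\cU$, every interpretation is its own view. The basis then has one
triple $(Y,N_P(Y),N_P(Y)\cup\down\{Y\})$ for each $\cH$-total model $Y$.
The ideal $N_P(Y)$ determines, and is determined by, the restrictions to
$\cH\cup\cB$ of the $\preceq$-maximal elements of $\sub_P(Y)$. So two
programs have the same basis iff they have the same $\HB$-models, and
Theorem~\ref{thm:main} becomes Theorem~1 of \citet{W08}.

\paragraph{Relativized strong equivalence with projection.}
If $\cH=\cB=\cA$, then $X\preceq Z$ means $X|_\cA=Z|_\cA$, and $N_P(Y)$ can
be identified with $\sub_P(Y)|_\cA$. The basis thus lists the pairs
$(\sub_P(Y)|_\cA,\,Y|_{\cA\cup\cO})$, for $\cA$-total $Y$, whose first
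component is minimal given the second. These are the minimal certificates
of \citet{ETW05}.

\paragraph{Relativized uniform equivalence with projection.}
This notion requires that $\AS(P\cup F)|_\cO=\AS(Q\cup F)|_\cO$ for all
sets $F\subseteq\cA$ of facts. By Example~\ref{ex:facts}, it is weaker than
$\tup{\cA,\emptyset,\cO}$-equivalence. It becomes an instance of the
framework once the input is passed through new atoms. Extend the universe
by a copy $a'$ of each $a\in\cA$, write $F'=\{a'\mid a\in F\}$, and put
\[
\widehat P=P\cup\{a\la a'\mid a\in\cA\},\qquad
\pi'=\tup{\cA',\emptyset,\cO\cup\cA'}.
\]
For $Y\subseteq\cU$ and $F\subseteq\cA$, the set $Y\cup F'$ is an
$\cA'$-total model of $\widehat P$ iff $Y\in\AS(P\cup F)$. In that case
$N_{\widehat P}(Y\cup F')=\{X\mid X|_{\cA'}\subset F'\}$, because removing
primed atoms from $Y\cup F'$ leaves a model of the reduct. This ideal
depends only on $F$. By Proposition~\ref{prop:flat}, the basis
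$\sigma_{\pi'}(\widehat P)$ therefore just lists the pairs $(F,Y|_\cO)$
with $Y\in\AS(P\cup F)$. These are the wedges of \citet{OTW07}, and $P$ and
$Q$ are equivalent in their sense iff $\widehat P\equiv_{\pi'}\widehat Q$.

\subsection{Equivalence without Local Atoms}

\begin{corollary}\label{cor:collapse}
Let $\cU$ be any universe. Suppose that no local atom occurs in $P\cup Q$
and that there is a spare atom for $\At(P\cup Q)$. Then $P\equiv_{\HBO}Q$
iff $P\equiv_{\tup{\cH,\cB,\cU}}Q$.
\end{corollary}

\begin{proof}
The if-direction is immediate. For the converse, work over
$\cU_0=\At(P\cup Q)\subseteq\cH\cup\cV$. Let $Y$ be an $\cH$-total model of
$P$. By Theorem~\ref{thm:spare}(b), it has a reduced bounded $Q$-derivation
$Y_1,\dots,Y_k$, and $k\ge1$. Each $Y_i$ has the view of $Y$ and satisfies
$Y_i|_\cH\subseteq Y$, so $Y_i\subseteq Y$. From
$Y\in I_k\setminus I_{k-1}$ we get $Y\preceq Y_k$, and thus $Y_k=Y$. So $Y$
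is an $\cH$-total model of $Q$. By symmetry, $P$ and $Q$ have the same
$\cH$-total models.

If $k>1$, then $Y_1\subset Y$ is an $\cH$-total model of $Q$, and hence a
model of $P$. As $P^Y\subseteq P^{Y_1}$, this gives
$Y_1\in\sub_P(Y)\subseteq I_0$, although the derivation is reduced. So the
derivation consists of $Y$ alone. It remains a bounded derivation when
$\cO$ is replaced by $\cU$. The models of $P$ that are not $\cH$-total have
the empty derivation. Theorem~\ref{thm:spare} now gives
$P\subseteq_{\tup{\cH,\cB,\cU}}Q$, and the reverse containment is
symmetric.
\end{proof}

\section{Discussion}

In this section we determine the complexity of $\HBO$-equivalence. It shows
that the fixpoint computation in our characterization reflects the
difficulty of the problem itself. We begin with upper bounds.

\begin{lemma}\label{lem:upper}
Suppose we are given $P$, $Q$, the restrictions of $\cH$, $\cB$, $\cO$ to
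$\cU_0=\At(P\cup Q)$, and a bit that says whether a spare atom for $\cU_0$
exists. Then $P\equiv_\pi Q$ can be decided in exponential time. For each
constant $c$, the problem is in $\PiP{4}$ on inputs of size $N$ with
$|\cW\cap\cU_0|\le c\log N$.
\end{lemma}

\begin{proof}
We test both containments by Theorem~\ref{thm:spare}. For each model
$Y\subseteq\cU_0$ of $P$, forward chaining decides in exponential time
whether $Y$ has a derivation. For bounded derivations, we use only the
models $Y'$ of $Q$ with $Y'|_\cH\subseteq Y$.

If $|\cW\cap\cU_0|\le c\log N$, then derivations of polynomial length
suffice by~\eqref{eq:length}. Containment then says: \emph{for every} model
$Y$ of $P$, \emph{there is} such a sequence $Y_1,\dots,Y_k$ of models of
$Q$ with the view of $Y$, bounded if required, such that \emph{for all} $i$
and $X$ \emph{there are} $Z$ and $Z'$ with the following properties.
\begin{itemize}
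\item If $1\le i\le k$ and $X\in\sub_Q(Y_i)$, then
$X\preceq Z\in\sub_P(Y)\cup\{Y_1,\dots,Y_{i-1}\}$.
\item $Y\preceq Z'\in\sub_P(Y)\cup\{Y_1,\dots,Y_k\}$.
\end{itemize}
All conditions under the four quantifier blocks can be checked in
polynomial time.
\end{proof}

For the lower bound we use a succinct form of the path systems of
\citet{C74}. An instance of \textsc{Access} consists of words
$s,t\in\{0,1\}^n$, where $n\ge1$, and a Boolean circuit $C$ with $3n$
inputs. The \emph{accessible} words form the least set that contains $s$
and that contains $w$ whenever it contains words $x,y$ with $C(x,y,w)=1$.
The question is whether $t$ is accessible.

\textsc{Access} is $\EXP$-hard, because $\EXP$ equals alternating
polynomial space \citep{CKS81}. Take an alternating polynomial-space
machine that has a unique accepting configuration $s$ for each input
length, and in which every non-halting configuration has two successors.
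Let $t$ be the initial configuration. Put $C(x,y,w)=1$ iff $w$ is a
non-halting configuration that is either universal with successors $x$ and
$y$, or existential with $x=y$ among its successors. Then $t$ is accessible
iff the machine accepts.

The idea of the reduction is that a derivation moves both up and down. It
adds a model once certain subsets are present, and then it gains all other
subsets of that model. With three registers, one model can thus read two
words and write a third, and the registers can be reused indefinitely.

Fix an instance $(C,s,t)$. For $i\in\{1,2,3\}$, we always write $j<k$ for
the other two elements of $\{1,2,3\}$. A \emph{move} is a tuple
$(i;x_1,x_2,x_3)$ with $C(x_j,x_k,x_i)=1$. We code it with variables
$m_1,m_2,m_3$, of which exactly $m_i$ is true, and three \emph{registers}
of $n$ variables each. Using further variables for the gates of a circuit,
we construct in polynomial time a CNF $\varphi$ without empty clauses whose
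satisfying assignments code exactly the moves.

Let $L$ be the set of literals over the variables of $\varphi$. We treat
these literals as atoms, and write $\bar a$ for the complement of
$a\in L$. An assignment is identified with its set of true literals, and
$\alpha\subseteq L$ always denotes a satisfying assignment of $\varphi$.
Let $L_r$ consist of the $2n$ literals of register $r$, and let
$[x]_r\subset L_r$ consist of the $n$ literals that spell the word $x$. If
$\alpha$ codes $(i;x_1,x_2,x_3)$, then $[x]_r\subseteq\alpha$ iff $x=x_r$.
We call $[x_j]_j$ and $[x_k]_k$ the \emph{premises} of $\alpha$. Finally,
put
\[
\cG_0=\{[s]_1,[s]_2,[s]_3\},\qquad\cG_1=\cG_0\cup\{[t]_1\}.
\]

\begin{lemma}\label{lem:registers}
Let $\cD$ be the least family of subsets of $L$ that includes $\cG_0$, is
closed under subsets, and contains each $\alpha$ whose two premises it
contains. Then $[t]_1\in\cD$ iff $t$ is accessible.
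\end{lemma}

\begin{proof}
We show by induction that every accessible word $w$ has $[w]_i\in\cD$ for
all $i$. This holds for $s$. Suppose it holds for $x$ and $y$, and
$C(x,y,w)=1$. For each $i$, take an $\alpha$ that codes the move with
$x_j=x$, $x_k=y$, and $x_i=w$. Its premises are in $\cD$, so $\alpha$ and
its subset $[w]_i$ are in $\cD$.

Conversely, let $\cD'$ consist of the subsets of the members of $\cG_0$ and
the subsets of those $\alpha$ whose three words are accessible. If
$[x]_r\in\cD'$, then $x$ is accessible. So if the premises of some $\alpha$
lie in $\cD'$, then its words $x_j$ and $x_k$ are accessible, hence so is
$x_i$, and $\alpha\in\cD'$. Therefore $\cD\subseteq\cD'$, and
$[t]_1\in\cD$ implies that $t$ is accessible.
\end{proof}

We now express this process by normal programs, using saturation rules in
the manner of \citet{EG95}. Let $\ell$ be a further atom, and let
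$L^+=L\cup\{\ell\}$. The program $T$ consists of the constraints
\begin{align}
&\la\naf\ell,\naf a;\qquad\la\ell,a,\bar a;\qquad\la\naf a,\naf\bar a
&&(a\in L),\label{eq:c1}\\
&\la\naf a_1,\dots,\naf a_u
&&(a_1\vee\dots\vee a_u\text{ a clause of }\varphi),\label{eq:c2}
\end{align}
and, for all $i\in\{1,2,3\}$, $b\in L^+\setminus L_j$,
$b'\in L^+\setminus L_k$, and $a\in L$, the rules
\begin{equation}\label{eq:sat}
\ell\la b,b',\naf\bar m_i;\qquad a\la b,b',\naf\bar a,\naf\bar m_i .
\end{equation}
For $\cG=\{G_1,\dots,G_e\}\in\{\cG_0,\cG_1\}$, let
\[
S(\cG)=\{a\la b_1,\dots,b_e,\naf\ell\mid
a\in L,\ b_1\in L\setminus G_1,\dots,b_e\in L\setminus G_e\}.
\]
Put $P=T\cup S(\cG_0)$ and $Q=T\cup S(\cG_1)$. These programs are normal.
Since $e\le4$, they can be constructed in polynomial time.

\begin{lemma}\label{lem:normal}
Let $\cU$ be any universe containing $L^+$, and let $L\subseteq\cW$.
Suppose that either $\ell$ is local, or $\ell$ is write-only and there is
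no spare atom for $L^+$. Then $P\equiv_\pi Q$ iff $t$ is accessible.
\end{lemma}

\begin{proof}
We apply Theorem~\ref{thm:spare} with $\cU_0=L^+$. Over $L^+$ all views are
empty, and for $X\subseteq L$ we have $X\preceq Z$ iff $X\subseteq Z$.

The models of \eqref{eq:c1} and~\eqref{eq:c2} are $L$ and the sets
$\alpha\cup\{\ell\}$. For each such $Y$, all subsets of $Y$ satisfy the
reduct of these constraints. Consider the remaining rules.

Let $Y=\alpha\cup\{\ell\}$, where $\alpha$ codes $(i;x_1,x_2,x_3)$. The
reduct of $S(\cG)$ is empty. Among $\bar m_1,\bar m_2,\bar m_3$, only
$\bar m_i$ is missing from $Y$, so the reduct of~\eqref{eq:sat} is
\[
\{a\la b,b'\mid a\in Y,\ b\in L^+\setminus L_j,\ b'\in L^+\setminus L_k\}.
\]
It is satisfied by $Y$, and it is satisfied by $X\subset Y$ iff
$X\subseteq L_j$ or $X\subseteq L_k$. Thus $Y$ is a model of both programs,
and $\sub_P(Y)=\sub_Q(Y)$ consists of the subsets of the two premises of
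$\alpha$.

Let $Y=L$. The reduct of~\eqref{eq:sat} is empty. The reduct of $S(\cG)$ is
satisfied by $L$, and it is satisfied by $X\subset L$ iff $X$ is contained
in a member of $\cG$. Thus $L$ is a model of both programs, and
$\sub_P(L)$ and $\sub_Q(L)$ consist of the subsets of the members of
$\cG_0$ and of $\cG_1$, respectively.

So $P$ and $Q$ have the same models, and $\sub_P(Y)\subseteq\sub_Q(Y)$ for
each of them, with equality if $Y\ne L$. Hence every model of $Q$ is a
bounded $P$-derivation of itself, and every model $Y\ne L$ of $P$ is a
bounded $Q$-derivation of itself. Only the model $L$ of $P$ remains.

Suppose that $L$ has a $Q$-derivation. Since $L\notin I_0$ and
$L\not\preceq\alpha\cup\{\ell\}$ for all $\alpha$, the derivation contains
$L$, say first at position $p$. By induction on $h<p$, every subset of $L$
that belongs to $I_h$ lies in $\cD$. As
$[t]_1\in\sub_Q(L)\subseteq I_{p-1}$, the word $t$ is accessible by
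Lemma~\ref{lem:registers}.

Conversely, let $t$ be accessible, so that $[t]_1\in\cD$. List the
assignments $\alpha_1,\dots,\alpha_p$ of $\cD$ in an order in which the
inductive definition of $\cD$ adds them. Then
$\alpha_1\cup\{\ell\},\dots,\alpha_p\cup\{\ell\},L$ is a $Q$-derivation of
$L$. If $\ell$ is local, it is bounded. If not, there is no spare atom, and
boundedness is not required.
\end{proof}

\begin{theorem}\label{thm:complexity}
Given programs $P,Q$ over a finite universe $\cU$ and a triple $\pi=\HBO$,
deciding $P\equiv_\pi Q$ is $\EXP$-complete. Hardness holds under each of
the following restrictions:
\begin{itemize}
\item[(a)] $P$ and $Q$ are normal, $\cH=\cU$, and $\cB=\cO=\emptyset$;
\item[(b)] $P$ and $Q$ are positive, $\cB=\emptyset$, and $|\cO|=1$.
\end{itemize}
For each constant $c\ge0$, the problem for disjunctive programs is
$\PiP{4}$-complete on inputs of size $N$ in which at most $c\log N$
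write-only atoms occur in $P\cup Q$.
\end{theorem}

\begin{proof}
The upper bounds are given by Lemma~\ref{lem:upper}. \citet{ETW05} prove
$\PiP{4}$-hardness for $\cH=\cB$, where there are no write-only atoms.
Hardness under~(a) is Lemma~\ref{lem:normal} with $\cU=\cH=L^+$.

For~(b), let $\cU=L\cup E$ with new atoms $E=\{g,q,p_1,p_2,p_3\}$, and let
$\pi=\tup{L,\emptyset,\{g\}}$. For $\cG\in\{\cG_0,\cG_1\}$, we construct a
positive program $P_\cG$ whose models are exactly the following sets:
\begin{align*}
&\{p_r\}\cup[x]_r&&(r\in\{1,2,3\},\ x\in\{0,1\}^n),\\
&\{q\}\cup G&&(G\in\cG),\\
&\{g,p_j,p_k\}\cup\alpha&&(\alpha\text{ codes a move }(i;x_1,x_2,x_3)),\\
&\{g,q\}\cup L.
\end{align*}
For each of the $32$ sets $E'\subseteq E$, the sets $X\subseteq L$ with
$E'\cup X$ in this list are the models of a CNF with variables $L$ that can
be constructed in polynomial time. For the first line, require exactly one
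atom from each complementary pair in $L_r$, and no other atoms. For the
second, multiply out a DNF with at most four terms. For the third, require
exactly one atom from each complementary pair, the clauses of $\varphi$,
and $m_i$. For the fourth, require all atoms. For all other $E'$, take the
empty clause. Now extend each clause by the five literals over $E$ that are
false in $E'$. Each resulting clause is classically equivalent to a
positive rule, and these rules form $P_\cG$.

For a positive program, $\sub(Y)$ consists of the models properly contained
in $Y$. It is empty for the models in the first two lines, which are the
models with empty view. Each of them agrees on $L$ with some
$\{p_r\}\cup[x]_r$, and that model is a one-element derivation of it in the
other program.

The remaining models have view $\{g\}$. In the third line, $\sub(Y)$
consists of $\{p_j\}\cup[x_j]_j$ and $\{p_k\}\cup[x_k]_k$. In the fourth,
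it consists of the sets $\{q\}\cup G$ with $G\in\cG$. The preorder
$\preceq$ depends only on restrictions to $L$. After restriction to $L$,
these models and their ideals $N(Y)$ are exactly those in the proof of
Lemma~\ref{lem:normal} for local $\ell$. The same derivations therefore
exist, and by Lemma~\ref{lem:contain}, $P_{\cG_0}\equiv_\pi P_{\cG_1}$ iff
$t$ is accessible.
\end{proof}

Restriction~(a) merely asks whether two normal programs have an answer set
under the same sets of disjunctive facts. With plain facts in place of
disjunctive ones, this question is in $\PiP{3}$ even for disjunctive
programs \citep{OTW07}.

The construction also shows that derivations can be exponentially long. Let
$s=0^n$ and $t=1^n$, and let $C(x,y,w)=1$ iff $x=y$ and $w$ is the binary
successor of $x$. The programs of Lemma~\ref{lem:normal} then have size
polynomial in $n$ and are equivalent. Every $Q$-derivation of $L$ has to
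produce all words other than $s$, one per move, and so has at least $2^n$
members.

\begin{corollary}\label{cor:nopairs}
Unless $\PSPACE=\EXP$, there is no function $\tau$ that assigns to each
finite universe, triple $\pi$, and program $P$ a set $\tau_\pi(P)$ of pairs
of interpretations, such that $(X,Y)\in\tau_\pi(P)$ is decidable in
polynomial space and $P\equiv_\pi Q$ iff $\tau_\pi(P)=\tau_\pi(Q)$.
\end{corollary}

\begin{proof}
Running through all pairs would decide $P\equiv_\pi Q$ in polynomial space.
\end{proof}

Under the same assumption, the polynomial-time translations into ordinary
equivalence \citep{W08} and into quantified Boolean formulas \citep{TW05}
cannot be extended to the general problem, since both targets are in
$\PSPACE$. By Lemma~\ref{lem:upper}, a translation of the second kind
remains possible for logarithmically many write-only atoms.

Finally, we fix the alphabets and take only the programs as input. Let
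$\cU=\{a_1,a_2,\dots\}$. Call $\pi=\HBO$ \emph{efficiently presented} if
membership in each alphabet is decidable in polynomial time and, in case
$\cW$ is infinite, $n$ distinct atoms of $\cW$ can be listed in time
polynomial in $n$. This includes all triples of finite or cofinite
alphabets, the kinds of alphabets studied without projection by
\citet{TW09}.

\begin{theorem}\label{thm:dichotomy}
Let $\pi$ be a fixed, efficiently presented triple. Suppose that
\begin{itemize}
\item[(i)] there are infinitely many write-only atoms; and
\item[(ii)] there is a local atom, or $\cH\cap\cV$ is finite.
\end{itemize}
Then $\pi$-equivalence is $\EXP$-complete, even for normal programs. If (i)
or (ii) fails, then $\pi$-equivalence is in $\PiP{4}$.
\end{theorem}

\begin{proof}
The set $\cH\cap\cV$ is either infinite or a fixed finite set. So the
existence of a spare atom for $\At(P\cup Q)$ is decidable in polynomial
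time, and Lemma~\ref{lem:upper} applies. It gives membership in $\EXP$, and
membership in $\PiP{4}$ if (i) fails. If (ii) fails, then
Corollary~\ref{cor:collapse} applies to all $P$ and $Q$. We may then
replace $\cO$ by $\cU$, after which (i) fails.

Now let (i) and (ii) hold. Given an instance of \textsc{Access}, choose the
atoms of $L$ from $\cW$. If there is a local atom, fix one as $\ell$ and
apply Lemma~\ref{lem:normal}. Otherwise $\cH\cap\cV$ is finite. Choose
$\ell$ from $\cW$ as well, and add the constraints $\la d$, for
$d\in\cH\cap\cV$, to both programs. There is no spare atom for
$\cU_0=L^+\cup(\cH\cap\cV)$. Over $\cU_0$, the extended programs have the
same models and the same sets $\sub(Y)$ as the original programs have over
$L^+$, and hence the same derivations. By Theorem~\ref{thm:spare}(a) and
the proof of Lemma~\ref{lem:normal}, they are $\pi$-equivalent iff $t$ is
accessible.
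\end{proof}

\section{Conclusion}

We have extended Woltran's characterization of $\HB$-equivalence to
arbitrary output alphabets. Each model of a program acts as an implication
between interpretations that a context excludes, and two programs are
equivalent iff, view by view, their implications have the same
consequences. Without write-only atoms, one implication at a time suffices,
which explains the form of the earlier characterizations. With them,
implications can be chained, and the chains can simulate exponential-time
computations. Table~\ref{tab:summary} summarizes the complexity results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Setting&Complete for&Source\\
\hline
no projection&$\PiP{2}$&\citet{W08}\\
projection, facts as contexts&$\PiP{3}$&\citet{OTW07}\\
projection, $\cH=\cB$&$\PiP{4}$&\citet{ETW05}\\
logarithmically many write-only atoms&$\PiP{4}$&
Theorem~\ref{thm:complexity}\\
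arbitrary $\cH$, $\cB$, $\cO$&$\EXP$&Theorem~\ref{thm:complexity}\\
\hline
\end{tabular}
\caption{Equivalence of finite propositional disjunctive programs, with the
alphabets given as part of the input.}
\label{tab:summary}
\end{table}

We have not treated infinite or first-order theories, for which \citet{F11}
settles the case without projection. It would also be of interest to know
when a given basis can be realized without local atoms. This question is
the counterpart, for separate head and body alphabets, of the existence
problems studied in forgetting \citep{SW24}.

\end{document}
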